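# Difference-of-Convex Functions Are Smooth up to a Change of Variables: High-Order Moreau Envelopes and Exact Smoothing without Spurious Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences of Moreau envelopes smooth a difference-of-convex (DC) function without changing its optimal value, but they can create spurious critical points and local minimizers. We explain this defect and prove that it can always be removed. First, every difference of high-order Moreau envelopes (HOME-DC) is the original objective composed with a continuous surjection with connected fibers. For order two this map is nonexpansive, and all orders and parameters give the same function up to a homeomorphism. Our main theorem then replaces the surjection by a homeomorphism: every DC function on $\mathbb R^n$ becomes continuously differentiable after a homeomorphic change of variables. The new gradient is Lipschitz up to a power of a logarithm, and it vanishes exactly at the points corresponding to Clarke-critical points. No definability, genericity or weak convexity is assumed.

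## 1 Introduction

We consider the difference-of-convex (DC) problem
$$\min_{x\in\mathbb R^n}\ \varphi(x):=g(x)-h(x)\tag{1.1}$$
under a single hypothesis.

**Assumption 1.1 (Basic assumption).** The functions $g,h:\mathbb R^n\to\mathbb R$ are convex.

Hiriart-Urruty [7] proposed to regularize (1.1) by replacing both components with their Moreau envelopes. Themelis, Hermans and Patrinos [17] and Sun and Sun [16] turned this construction into algorithms. Kabgani, Zamani and Ahookhosh [8] extended it to every order $p>1$ through the difference of high-order Moreau envelopes (HOME-DC)
$$\varphi^p_\gamma:=g^p_\gamma-h^p_\gamma,\qquad \psi^p_\gamma(s):=\min_x\Big\{\psi(x)+\frac1{p\gamma}|x-s|^p\Big\}\quad(\psi=g,h).$$

This function is continuously differentiable and has the same infimum as $\varphi$, but its local behavior can be misleading. In an example from [8], $g=|\cdot|$ and $h=2|\cdot|$ give an envelope that is constant near the origin, although $\varphi=-|\cdot|$ has no local minimizer. Accordingly, [8,16] transfer local minimality back to $\varphi$ only under additional conditions. Moreover, critical points of the envelope describe DC-stationarity, which depends on the decomposition.

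Two questions follow. What exactly does HOME-DC do to the landscape of $\varphi$? Does every DC function have a smooth model with the *same* landscape?

The strongest form of the second question asks for a homeomorphism $X$ such that $\varphi\circ X$ is smooth. In one variable, criteria for this were found by Bruckner and Goffman [3] and by Laczkovich and Preiss [10]. For continuous definable functions on compact sets, Pawłucki [15] obtains any finite smoothness by composing with a suitable triangulation. Neither approach applies to general DC functions. Their zero sets can be arbitrary closed sets, and for $n\ge3$ their critical values can fill an interval [19]. The closest topological result for DC functions that we know is due to Zhang [20], who gives conditions under which the sublevel sets of $\varphi$ and of its Toland dual are homotopy equivalent.

### 1.1 Contribution

**(i) HOME-DC is a change of variables.** We prove that $\varphi^2_\gamma=\varphi\circ X$ for a nonexpansive surjection $X$ with compact connected fibers (Theorem 3.1). All the functions $\varphi^p_\gamma$ agree up to homeomorphism (Theorem 3.2), so no choice of $p$ or $\gamma$ removes a basin or lowers a barrier. Spurious local minimizers arise only where $X$ fails to be injective.

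**(ii) Exact smoothing without spurious critical points.** Our main result, Theorem 4.1, gives for every DC function a homeomorphism $X$ of $\mathbb R^n$ such that
$$\varphi\circ X\in\bigcap_{0<\nu<1}\mathcal C^{1,\nu},\qquad \nabla(\varphi\circ X)(s)=0\iff 0\in\partial_C\varphi(X(s)).$$
This fails for Lipschitz functions, and the regularity cannot be raised to $\mathcal C^{2,\nu}$. It also cannot be achieved by a translation-invariant smoothing of the two components that preserves convexity and optimal values.

### 1.2 Organization

Section 2 collects notation and standard facts. Section 3 describes the landscape of HOME-DC. Section 4 proves the main theorem and discusses its limits. Section 5 concludes.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\psi^*$ for the convex conjugate, and $\partial_C$ for the Clarke subdifferential. The class $\mathcal C^{k,\nu}$ consists of functions with $\nu$-Hölder $k$-th derivatives. We set
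$$\operatorname{Crit}(\varphi):=\{x:0\in\partial_C\varphi(x)\}\subseteq\operatorname{Stat}(g,h):=\{x:\partial g(x)\cap\partial h(x)\neq\emptyset\}.$$
A continuous map is *proper* if preimages of compact sets are compact. A proper continuous bijection of $\mathbb R^n$ is a homeomorphism.

**Definition 2.1 (Topological equivalence).** We write $\psi_1\simeq\psi_0$ if $\psi_1=\psi_0\circ X$ for some homeomorphism $X$ of $\mathbb R^n$.

### 2.1 High-Order Moreau Envelopes

Let $q:=p/(p-1)$ and $J_q(\xi):=|\xi|^{q-2}\xi$. For $t>0$, put
$$E^p_t\psi:=\psi^p_{t^{p-1}}=\big(\psi^*+t|\cdot|^q/q\big)^*,\qquad E_0^p\psi:=\psi .$$
For $p=2$ we omit the superscript in $g^2_t$, $h^2_t$ and $\varphi^2_t$. The next fact follows from conjugacy and the proximal optimality condition; see [1,8].

**Fact 2.2.** Let $\psi:\mathbb R^n\to\mathbb R$ be convex, let $t>0$, and set $\xi:=\nabla E^p_t\psi(s)$.

**(a)** The function $E^p_t\psi(s)$ is convex in $s$ and $\mathcal C^1$ in $(t,s)$, with $\partial_tE^p_t\psi(s)=-|\xi|^q/q$. It tends to $\psi$ locally uniformly as $t\downarrow0$.

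**(b)** One has $\xi\in\partial\psi(s-tJ_q\xi)$ and $|\xi|\le\operatorname{dist}(0,\partial\psi(s))$. Hence, if $\psi$ is differentiable at $x$, then $\xi\to\nabla\psi(x)$ as $(t,s)\to(0,x)$.

**(c)** The gradient $\nabla E^2_t\psi$ is $1/t$-Lipschitz, and all the operators $E_t^p$ commute.

### 2.2 Log-Concave Random Variables

**Fact 2.3** [2,12]. Affine images and independent products of log-concave distributions are log-concave. There is an absolute constant $C$ such that every real log-concave random variable $\zeta$ satisfies $(\mathbb E\zeta^4)^{1/4}\le C\,\mathbb E|\zeta|$.

## 3 HOME-DC as a Change of Variables

The two component envelopes solve the same Hamilton–Jacobi equation, so their difference solves a linear transport equation. We integrate it in the manner of Moser's path method [13]. The contraction argument parallels that of Kim and Milman [9] for the heat flow.

**Theorem 3.1 (Nonexpansive representation).** Let Assumption 1.1 hold and $\gamma>0$. There is a map $X:\mathbb R^n\to\mathbb R^n$ such that $\varphi_\gamma=\varphi\circ X$ and the following hold.

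**(a)** $X$ is nonexpansive, proper and surjective, and its fibers are connected.

**(b)** If $g$ or $h$ is differentiable at $x$, then $X^{-1}(x)$ is a single point. If this holds at every $x$, then $\varphi_\gamma\simeq\varphi$.

*Proof.* The field $V_t:=\frac12(\nabla g_t+\nabla h_t)$ is monotone and $1/t$-Lipschitz. By Fact 2.2(b), it is locally bounded uniformly in $t$. Solve
$$\dot z=V_t(z),\qquad z(\gamma)=s,$$
on $(0,\gamma]$, and put $X_t(s):=z(t)$. Each $X_t$ is a homeomorphism, and
$$\frac{d}{dt}\varphi_t(z(t))=-\tfrac12|\nabla g_t|^2+\tfrac12|\nabla h_t|^2+\langle\nabla g_t-\nabla h_t,V_t\rangle=0 .$$

By monotonicity, the distance between two solutions is nondecreasing in $t$, so $X_t$ is nonexpansive. Monotonicity also gives $\frac d{dt}|z|\ge-|V_t(0)|$. Thus $z$ and $\dot z$ stay bounded as $t\downarrow0$, locally uniformly in $s$. Hence $X_t$ converges locally uniformly to a nonexpansive map $X=X_0$, and $\varphi_\gamma=\varphi\circ X$.

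(a) Suppose $|z(t_1)|\le\rho$ for some $t_1\in[0,\gamma]$. Let $\ell>0$ bound $|V_t|$ on the ball of radius $\rho+1$, and put $t_0:=\min\{1/\ell,\gamma\}$. Then $|z|\le\rho+1$ at time $\min\{t_1+t_0,\gamma\}\ge t_0$, and afterwards $|\dot z|\le\ell+|z|/t_0$. Therefore $|s|$ is bounded in terms of $\rho$, independently of $t_1$.

It follows that $X$ is proper. It also follows that $X_t^{-1}(x)$ has a cluster point as $t\downarrow0$, and such a point lies in $X^{-1}(x)$. For $s,s'\in X^{-1}(x)$, the sets $X_t^{-1}([X_t(s),X_t(s')])$ are uniformly bounded continua containing $s$ and $s'$. A subsequential Hausdorff limit is a continuum in $X^{-1}(x)$ containing both points.

(b) Let two solutions satisfy $z(0)=z'(0)=x$, and put $r:=|z-z'|=O(t)$. Fact 2.2(b), applied to the differentiable component, gives $\dot r\le r/(2t)+o(1)$. Integrating the resulting bound on the derivative of $r/\sqrt t$ yields $r=o(t)$. But $\dot r\le r/t$, so $r/t$ is nonincreasing. Hence $r\equiv0$. ∎

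In particular, $\varphi_\gamma$ inherits every Lipschitz constant of $\varphi$, however large those of $g$ and $h$ are. We next show that the order has no effect on the topology.

**Theorem 3.2 (Equivalence of all orders).** Under Assumption 1.1, $\varphi^p_\gamma\simeq\varphi_1$ for all $p>1$ and $\gamma>0$.

*Proof.* Put $\bar t:=\gamma^{q-1}$ and $\Psi_t:=E^p_tg_1-E^p_th_1$ for $t\in[0,\bar t]$. Since the envelope operators commute, Theorem 3.1(b) applied to $(g^p_\gamma,h^p_\gamma)$ gives $\Psi_{\bar t}\simeq\varphi^p_\gamma$. It remains to prove $\Psi_{\bar t}\simeq\Psi_0$.

The gradients $a_t:=\nabla E^p_tg_1$ and $b_t:=\nabla E^p_th_1$ are jointly continuous and $1$-Lipschitz in space. Define
$$V_t:=\int_0^1J_q(\lambda a_t+(1-\lambda)b_t)\,d\lambda .$$
Then $\langle a_t-b_t,V_t\rangle=(|a_t|^q-|b_t|^q)/q$, so $\Psi_t$ is constant along solutions of $\dot z=V_t(z)$. We show that solutions are unique and exist on all of $[0,\bar t]$. The flow is then the required homeomorphism.

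*Existence.* For $q\le2$, the field has at most linear growth. Let $q>2$ and $\xi=a_t(z)$. By Fact 2.2(b) and monotonicity,
$$\langle\xi-a_0(w),\,z-tJ_q\xi-w\rangle\ge0\qquad\text{for every }w.\tag{3.1}$$
Taking $w=0$ gives $t|\xi|^{q-1}\le3|z|$ whenever $|\xi|\ge2|a_0(0)|$. The same argument applies to $b_t$. Hence
$$|V_t(z)|\le\max\{|a_t(z)|,|b_t(z)|\}^{q-1}\le C(1+|z|)/t,$$
which excludes blow-up at positive times. Moreover, $\langle\lambda a_t(z)+(1-\lambda)b_t(z),z\rangle\ge-C|z|$, so
$$\frac d{dt}|z|\ge-C\big((1+|z|)/t\big)^{(q-2)/(q-1)}.$$
The exponent is less than one, which excludes blow-up as $t\downarrow0$.

*Uniqueness.* For every $q>1$ and $(a,b)\ne(0,0)$,
$$\int_0^1|\lambda a+(1-\lambda)b|^{q-2}d\lambda\le C_q(|a|+|b|)^{q-2}.$$
Since $|DJ_q(\xi)|\le C_q|\xi|^{q-2}$, the field is locally Lipschitz outside the common zero set of $a_t$ and $b_t$. This set is $\arg\min g_1\cap\arg\min h_1$ for every $t$.

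If $w$ belongs to this set, then (3.1), which holds for every $q$, and its analogue for $b_t$ give $|V_t(z)|\le|z-w|/t$. By Gronwall's inequality, a solution meeting $w$ at a positive time is constant. If $z(0)=w$, then $|z-w|=o(t)$ by continuity of $V$, while $|z-w|/t$ is nonincreasing. Again $z\equiv w$. ∎

**Corollary 3.3 (Landscape of HOME-DC).** For all $p>1$ and $\gamma>0$, one has $\varphi^p_\gamma=\varphi\circ X$ for a proper continuous surjection $X$ with connected fibers. Moreover:

**(a)** For every $c$, the map $X$ induces a bijection between the connected components of $\{\varphi_\gamma^p\le c\}$ and those of $\{\varphi\le c\}$.

**(b)** A point $x$ is a local minimizer of $\varphi$ if and only if every point of $X^{-1}(x)$ is a local minimizer of $\varphi^p_\gamma$.

**(c)** Suppose that $g$ and $h$ are supercoercive, one of them is differentiable, and one of them is strictly convex. Then $\varphi$ is topologically equivalent to its Toland dual [18] $h^*-g^*$.

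*Proof.* The representation follows from Theorems 3.1 and 3.2. A proper map is closed. Hence preimages of connected sets are connected, and the image of any neighborhood of $X^{-1}(x)$ is a neighborhood of $x$. This proves (a) and (b). For (c), Moreau's identity gives $g_1-h_1=(h^*)_1-(g^*)_1$. Both conjugates are finite and one is differentiable, so Theorem 3.1(b) applies to both pairs. ∎

### 3.1 On Spurious Minimizers of Componentwise Smoothings

For $g=|\cdot|$, $h=2|\cdot|$ and $\gamma=1$, the map of Theorem 3.1 collapses $[-1,1]$ to the origin. It is therefore not open, and openness is the property that lets a parametrization transfer local minimizers [11]. Changing the smoothing operator does not help, as the following elementary analogue of a theorem of Gruber and Lettl [6] shows.

**Proposition 3.4 (Unavoidable plateaus).** Let $\mathcal T$ map Lipschitz convex functions on $\mathbb R$ to differentiable convex functions. Suppose that $\mathcal T$ commutes with translations and that $\inf(\mathcal Tg-\mathcal Th)=\inf(g-h)$ for all $g,h$. Then $\mathcal T(|\cdot|)-\mathcal T(2|\cdot|)$ vanishes on a nondegenerate interval.

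*Proof.* Comparing $g$ and $g+c$ in both orders gives $\mathcal T(g+c)=\mathcal Tg+c$. By translation invariance, $\mathcal T$ sends $x\mapsto\xi x$ to $x\mapsto\xi x-\kappa(\xi)$ for some $\kappa(\xi)\in\mathbb R$. Taking $h$ linear now yields $(\mathcal Tg)^*=g^*+\kappa$. The choices $g=\rho|\cdot|$, $\rho>0$, and the differentiability of $\mathcal Tg$ show that $\kappa$ is strictly convex. Both functions in the statement equal $\kappa^*$ on the nondegenerate interval $\partial\kappa([-1,1])$. ∎

## 4 Exact Smoothing without Spurious Critical Points

In this section, $C$ and $c$ denote positive constants depending only on $n$.

**Theorem 4.1 (Smoothing by a homeomorphism).** There is $N=N(n)$ with the following property. Under Assumption 1.1, there is a homeomorphism $X$ of $\mathbb R^n$ such that $F:=\varphi\circ X$ satisfies:

**(a)** $F$ is continuously differentiable, $\nabla F$ is bounded, and
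$$|\nabla F(s)-\nabla F(s')|\le\omega(|s-s'|),\qquad \omega(r):=Cr\log^N(2+1/r).$$
In particular, $F\in\mathcal C^{1,\nu}$ for every $\nu\in(0,1)$.

**(b)** $\nabla F(s)=0$ if and only if $X(s)\in\operatorname{Crit}(\varphi)$. Outside its critical set, $F$ is $\mathcal C^\infty$.

**(c)** If $g$ and $h$ are $G$-Lipschitz and $\delta>0$, one can also require $|X(s)-s|\le\delta$ for all $s$, with $\omega(r)$ replaced by $G\,\omega(r/\delta)$.

The proof has three parts. We first change variables so that DC-stationarity and Clarke criticality coincide. We then smooth $\varphi$ at each point with an error much smaller than a local stationarity gap, and show that this preserves its topological type. Finally, we stretch space by the gradient of a $\mathcal C^1$ convex function that contains a small share of every smoothing scale.

### 4.1 Sliding along a Flow and Normalization

**Lemma 4.2 (Sliding).** Let $\varphi,\Phi:\mathbb R^n\to\mathbb R$ and $\tau:\mathbb R^n\to[0,1]$ be continuous, with $\varphi,\tau$ locally Lipschitz and $|\Phi-\varphi|\le\tau/10$. Let $Z$ be a smooth vector field on $\Omega:=\{\tau>0\}$ with $|Z|\le2\sqrt\tau$. Suppose that, along every integral curve of $Z$, the function $\Phi$ is strictly decreasing and
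$$\dot\varphi\le-\tau/2,\qquad|\dot\tau|\le2|\dot\varphi|\qquad\text{almost everywhere}.\tag{4.1}$$
Then $\Phi=\varphi\circ S$ for a homeomorphism $S$ of $\mathbb R^n$ with $|S(x)-x|\le\sqrt{\tau(x)}$.

*Proof.* Parametrize a maximal integral curve in $\Omega$ by the value $b$ of $\varphi$, which ranges over an open interval $I$. By (4.1), $\tau$ is a $2$-Lipschitz function of $b$.

At a finite endpoint of $I$, the limit of $\tau$ is zero. Otherwise the remaining time would be finite by (4.1), and the curve would converge to a point of $\Omega$, contradicting maximality. Thus $\tau\le2\operatorname{dist}(b,\partial I)$, and
$$|\Phi-b|\le\min\{1/10,\ \operatorname{dist}(b,\partial I)/5\}.$$
Since $\Phi$ is continuous and strictly increasing in $b$, it maps $I$ bijectively onto $I$.

For $x\in\Omega$, let $S(x)$ be the unique point on the curve through $x$ at which $\varphi$ equals $\Phi(x)$. Put $S(x):=x$ outside $\Omega$. Then $S$ is a bijection. It is continuous on $\Omega$, by continuity of the flow and strict monotonicity of $\varphi$ along it.

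Between $x$ and $S(x)$, the function $\tau$ stays in $[0.8\tau(x),1.2\tau(x)]$. The travel time is therefore at most $1/4$, and $|S(x)-x|\le\sqrt{\tau(x)}$. This bound gives continuity outside $\Omega$ and properness. ∎

Call a function $\psi$ *normalized* if $\psi-\frac12|\cdot|^2$ is convex and $\psi-|\cdot|^2$ is $1$-Lipschitz. The second step of the next proof uses mollification with a variable radius, a standard way to control gradients by the Clarke subdifferential; compare [5].

**Lemma 4.3 (Normalization).** There are a homeorphism $S_0$ of $\mathbb R^n$ and normalized functions $\tilde g,\tilde h$ such that
$$\varphi\circ S_0=\tilde g-\tilde h,\qquad S_0(\operatorname{Stat}(\tilde g,\tilde h))=\operatorname{Crit}(\varphi).$$
If $g$ and $h$ are $1/10$-Lipschitz, one can take $|S_0(x)-x|\le1$.

*Proof.* *Step 1: controlling growth.* For numbers $N_j\ge1$ with $N_{j+1}\ge2N_j$, define
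$$R(x):=\sum_{j\ge1}\frac{x}{\sqrt{N_j^2+|x|^2}}.$$
This is a smooth radial diffeomorphism of $\mathbb R^n$. If $N_j\le|x|<N_{j+1}$, or if $j=1$ and $|x|<N_1$, then
$$|R(x)|\le j+2,\qquad|DR(x)|+|D^2R(x)|\le C\sum_i\frac1{N_i+|x|}\le\frac{C(j+2)}{N_j}.$$
Let $L_j$ be a Lipschitz constant of $g$ and $h$ on the ball of radius $j+3$, and take $N_j\ge10C(j+2)L_j$.

Then each $\psi\in\{g\circ R,h\circ R\}$ is $1/10$-Lipschitz. Locally, $\psi$ is a supremum of functions $\langle\xi,R\rangle+\text{const}$ whose Hessians have norm at most $1/10$. Hence $\psi+|\cdot|^2/20$ is convex. If $g$ and $h$ are already $1/10$-Lipschitz, take $R=\mathrm{id}$ instead. In both cases, $\varphi_0:=\varphi\circ R$ satisfies $R(\operatorname{Crit}(\varphi_0))=\operatorname{Crit}(\varphi)$.

*Step 2: smoothing at noncritical points.* Let $\Omega:=\mathbb R^n\setminus\operatorname{Crit}(\varphi_0)$. Upper semicontinuity of $\partial_C\varphi_0$ and a partition of unity give a smooth field $V$ on $\Omega$ with $|V|\le1$, and continuous functions $\mu,\rho:\Omega\to(0,1/2]$, such that
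$$\langle\xi,V(x)\rangle\le-\mu(x)\qquad\text{whenever }\xi\in\partial_C\varphi_0(x'),\ |x'-x|\le\rho(x).$$
Choose $r\in\mathcal C^\infty(\mathbb R^n)$, positive on $\Omega$ and zero elsewhere, such that on $\Omega$
$$r\le\min\{\rho,\mu^2\},\qquad|\nabla r|\le\min\{\mu,1/10\},\qquad|\nabla^2r|\le1/10 .$$
A sum of bump functions with sufficiently small coefficients has these properties.

Let $W$ have a smooth density supported in the unit ball. For $\psi\in\{g\circ R,h\circ R\}$, set
$$\tilde\psi(x):=\mathbb E\,\psi(x+r(x)W)+|x|^2,$$
and call the resulting functions $\tilde g$ and $\tilde h$. For fixed $W$, the map $x\mapsto x+r(x)W$ has first and second derivatives bounded by $1.1$ and $0.1$. Its composition with $\psi$ is therefore $1$-Lipschitz, and becomes convex after adding $|x|^2/2$. Thus $\tilde g$ and $\tilde h$ are normalized.

Both functions are smooth on $\Omega$. Their difference $\Phi$ satisfies $|\Phi-\varphi_0|\le r/5$ and
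$$\langle\nabla\Phi,V\rangle\le-\mu+|\nabla r|/5<0\qquad\text{on }\Omega.$$
Apply Lemma 4.2 to $\varphi_0$ and $\Phi$, with $\tau:=2r$ and $Z:=\sqrt\tau\,V$. Condition (4.1) holds because $\dot\varphi_0\le-\mu\sqrt\tau\le-\tau/2$ and $|\dot\tau|\le2\mu\sqrt\tau$. We obtain $\Phi=\varphi_0\circ S$, where $S$ fixes the complement of $\Omega$.

No point of $\Omega$ lies in $\operatorname{Stat}(\tilde g,\tilde h)$. If $x\notin\Omega$, then $r(x')=o(|x'-x|)$, so $\tilde\psi$ and $\psi+|\cdot|^2$ have the same subdifferential at $x$. Since $0\in\partial_C\varphi_0(x)$, this gives $x\in\operatorname{Stat}(\tilde g,\tilde h)$. Take $S_0:=R\circ S$. ∎

In Sections 4.2–4.4, the functions $g$ and $h$ are assumed to be normalized.

### 4.2 The Stationarity Gap

Define
$$f(x):=\tfrac12\min_d\{g(x+d)+h(x-d)\},\qquad\tau:=g+h-2f,\qquad\Omega:=\{\tau>0\}.$$
The minimizer $d=d(x)$ is unique and depends continuously on $x$. The identity $|x+d|^2+|x-d|^2=2|x|^2+2|d|^2$ shows that $f$ is normalized. Strong convexity and the Lipschitz bounds give
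$$|d|^2\le\tau\le\max_{t\ge0}(2t-2t^2)=\tfrac12 .$$
Moreover, $\tau(x)=0$ exactly when $d=0$ is optimal, that is, when $x\in\operatorname{Stat}(g,h)$.

For $\psi\in\{g,h,f\}$, denote the Fenchel gap by
$$D^\psi_x(y):=\psi(x)+\psi^*(y)-\langle x,y\rangle\ge0.$$
We omit the subscript when it is $x$. By definition,
$$\psi(x+v)\ge\psi(x)+\langle y,v\rangle-D^\psi(y)\qquad\text{for all }v,y.\tag{4.2}$$

The next lemma says that $\varphi$ decreases in the direction $d$, and that $\tau$ changes no faster than $\varphi$ in this direction.

**Lemma 4.4 (Gap inequalities).** Fix $x$ and let $d=d(x)$. For all $\xi,\eta,w\in\mathbb R^n$,
$$\langle\eta-\xi,d\rangle\ge\tau-D^g(\xi)-D^h(\eta),\tag{4.3}$$
$$|\langle\xi+\eta-2w,d\rangle|\le\langle\eta-\xi,d\rangle+2\big(D^g(\xi)+D^h(\eta)+2D^f(w)\big).\tag{4.4}$$
Furthermore, every $y\in\partial f(x)$ satisfies $D^g(y)+D^h(y)=\tau$.

*Proof.* Adding (4.2) for $(g,\xi,d)$ and for $(h,\eta,-d)$ gives (4.3). Since $f^*=(g^*+h^*)/2$,
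$$2D^f_x=D^g_{x+d}+D^h_{x-d}=D^g_x+D^h_x-\tau .$$
This proves the last assertion. Applying (4.2) for $g$ at both $x$ and $x+d$, and for $h$ at both $x$ and $x-d$, gives
$$\langle w-\xi,d\rangle\ge-D^g(\xi)-2D^f(w),\qquad\langle\eta-w,d\rangle\ge-D^h(\eta)-2D^f(w).$$
Finally, if $a,b\ge-\epsilon$, then $|b-a|\le a+b+2\epsilon$. This proves (4.4). ∎

### 4.3 Entropic Smoothing at a Fixed Scale

For $\psi\in\{g,h,f\}$ and $0<\varepsilon\le1/2$, define
$$\hat\psi_\varepsilon(x):=\varepsilon\log\int_{\mathbb R^n}\exp\Big(\frac{\langle x,y\rangle-\psi^*(y)}\varepsilon\Big)dy .$$
Let $Y=Y^\psi$ have density proportional to $\exp(-D^\psi_x/\varepsilon)$, and let $\operatorname{sd}(v)$ be the standard deviation of $\langle Y,v\rangle$. Bounding third derivatives through moments of log-concave measures is the idea behind the entropic barrier of Bubeck and Eldan [4]. The local norms used below come from the theory of self-concordance [14].

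**Lemma 4.5 (Entropic estimates).** The function $\hat\psi_\varepsilon$ is smooth and convex, and the following hold.

**(a)** $|\hat\psi_\varepsilon-\psi|\le C\varepsilon\log(1/\varepsilon)$ and $\mathbb E\,D^\psi(Y)^2\le C\varepsilon^2$.

**(b)** $\nabla\hat\psi_\varepsilon(x)=\mathbb EY$ and $|\nabla\hat\psi_\varepsilon(x)-2x|\le C$.

**(c)** $\nabla^2\hat\psi_\varepsilon[v,v]=\operatorname{sd}(v)^2/\varepsilon$ and $|\nabla^3\hat\psi_\varepsilon[v_1,v_2,v_3]|\le C\varepsilon^{-2}\prod_i\operatorname{sd}(v_i)$.

**(d)** $|\varepsilon\partial_\varepsilon\mathbb E\langle Y,v\rangle|\le C\operatorname{sd}(v)$ and $|\varepsilon\partial_\varepsilon\operatorname{sd}(v)^2|\le C\operatorname{sd}(v)^2$.

*Proof.* Write $D=D^\psi_x$ and fix $\xi\in\partial\psi(x)$. Normalization gives
$$\tfrac14(|y-2x|-1)_+^2\le D(y)\le\tfrac12|y-\xi|^2.\tag{4.5}$$
This justifies differentiation under the integral. It also shows that $(2\pi\varepsilon)^{n/2}\le\int e^{-D/\varepsilon}\le C$, which is the first part of (a). By convexity, $D(\xi+2w)\ge2D(\xi+w)$. A change of variables then gives $\mathbb E\,e^{D(Y)/(2\varepsilon)}\le2^n$, which proves the second part.

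The first three derivatives of $\hat\psi_\varepsilon$ are the mean of $Y$, its covariance divided by $\varepsilon$, and its third central moment divided by $\varepsilon^2$. Thus (b) follows from (a) and (4.5), while (c) follows from Hölder's inequality and Fact 2.3.

The two derivatives in (d) are the covariances of $D(Y)/\varepsilon$ with $\langle Y,v\rangle$ and with $\langle Y-\mathbb EY,v\rangle^2$, respectively. Apply the Cauchy–Schwarz inequality, (a) and Fact 2.3. ∎

Put $\hat\varphi_\varepsilon:=\hat g_\varepsilon-\hat h_\varepsilon$ and $\hat\tau_\varepsilon:=\hat g_\varepsilon+\hat h_\varepsilon-2\hat f_\varepsilon$.

**Lemma 4.6 (Stability of the slope).** There is $K=K(n)>0$ with the following property. For $x\in\Omega$ and $\varepsilon\le c\tau(x)$, the slope $\sigma(\varepsilon):=-\langle\nabla\hat\varphi_\varepsilon(x),d(x)\rangle$ satisfies
$$\sigma(\varepsilon)\ge\tau/2,\qquad|\langle\nabla\hat\tau_\varepsilon,d\rangle|\le2\sigma(\varepsilon),\qquad|\varepsilon\sigma'(\varepsilon)|\le K\sigma(\varepsilon).$$

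*Proof.* Jensen's inequality and Lemma 4.5 give $D^\psi(\nabla\hat\psi_\varepsilon)\le C\varepsilon$. For small $c$, the first two inequalities therefore follow from (4.3) and (4.4).

Take $Y^g$ and $Y^h$ independent. The variable $\zeta:=\langle Y^h-Y^g,d\rangle$ is log-concave with mean $\sigma$. By (4.3), its negative part has mean at most $C\varepsilon$. Hence $\mathbb E|\zeta|\le2\sigma$ for small $c$. Fact 2.3 gives
$$\operatorname{Var}\langle Y^g,d\rangle+\operatorname{Var}\langle Y^h,d\rangle=\operatorname{Var}\zeta\le C\sigma^2 .$$
The last inequality now follows from Lemma 4.5(d). ∎

From now on, $\varepsilon_m:=2^{-m}$, and an integer subscript $m$ on a hatted function stands for $\varepsilon_m$. Define
$$u_m:=\hat g_m+\hat h_m+\hat f_m+\tfrac12|\cdot|^2,\qquad H_m:=\nabla^2u_m\succeq I,\qquad\|v\|_m^2:=H_m[v,v]/\varepsilon_m .$$
This norm depends on the point $x$. We also write $\|\cdot\|_m$ for the induced norm of a linear or multilinear form.

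**Lemma 4.7 (Estimates in local norms).** For $\psi\in\{g,h,f\}$ and $m\ge1$,
$$|\hat\psi_m-\psi|\le Cm\varepsilon_m,\qquad\|\nabla^j\hat\psi_m\|_m\le C\varepsilon_m\quad(j=2,3),\tag{4.6}$$
$$\|\nabla^j(\hat\psi_{m+1}-\hat\psi_m)\|_m\le C\varepsilon_m\quad(j=1,2,3),\tag{4.7}$$
$$\|\nabla\hat\varphi_m\|_m+\|\nabla\hat\tau_m\|_m\le C(\tau+m\varepsilon_m).\tag{4.8}$$

*Proof.* By Lemma 4.5(c,d), $\operatorname{sd}(v)\le C\varepsilon_m\|v\|_m$ for all $\varepsilon\in[\varepsilon_{m+1},\varepsilon_m]$. Together with the same lemma, this gives (4.6) and (4.7).

For $v\ne0$, put $\beta(t):=(\nabla^2\hat\psi_m(x+tv)[v,v]/\varepsilon_m)^{1/2}$. Lemma 4.5(c) gives $|\beta'|\le C\beta^2$. Hence, for small $c$, the condition $\|v\|_m\le c$ implies $\beta\le2c$ on $[0,1]$. Consequently,
$$\hat\psi_m(x+v)\le\hat\psi_m(x)+\langle\nabla\hat\psi_m(x),v\rangle+C\varepsilon_m .$$
Comparing this with (4.2) and using (4.6), we obtain
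$$\|y-\nabla\hat\psi_m(x)\|_m\le C\big(D^\psi(y)+m\varepsilon_m\big)$$
for every $y$, viewed as a linear form. Take $y\in\partial f(x)$. By Lemma 4.4, all three gaps $D^\psi(y)$ are at most $\tau$, which proves (4.8). ∎

### 4.4 Gluing the Scales

Set
$$A:=8+6K,\qquad\tau_m:=m^A\varepsilon_m,\qquad k=k(m):=m-\lceil6\log_2m\rceil,$$
so that $m^6\varepsilon_m\le\varepsilon_k\le2m^6\varepsilon_m$. We will fix a large integer $m_0$ depending only on $n$. The constants $C$ do not depend on $m_0$, whereas constants $C'$ may.

Take $m_0$ large enough that, for $m\ge m_0$,
$$1\le k(m)<m,\qquad0.5\tau_m\le\tau_{m+1}\le0.6\tau_m,\qquad|\hat\tau_{k(m)}-\tau|\le Cm^7\varepsilon_m\le\tau_m/100.$$
Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[1.2,\infty)$. Define
$$\theta_m:=\vartheta(\hat\tau_{k(m)}/\tau_m)\quad(m\ge m_0),\qquad\theta_m:=1\quad(m<m_0).$$
For $m\ge m_0$, we have $\theta_m=1$ where $\tau\le0.99\tau_m$, and $\theta_m=0$ where $\tau\ge1.21\tau_m$. Hence (4.6), (4.8) and Lemma 4.5(b) give
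$$\|\nabla^j\theta_m\|_{k(m)}\le C\quad(j=1,2,3),\qquad|\nabla\theta_m|\le C/\tau_m.\tag{4.9}$$

For $M\ge m_0$, define the smooth functions
$$\Phi^M:=\hat\varphi_1+\sum_{j=1}^{M-1}\theta_j(\hat\varphi_{j+1}-\hat\varphi_j),\qquad U^M:=u_1+\sum_{j=1}^{M-1}\frac{\theta_j}{j+1}(u_{j+1}-u_j).$$

Let $m(x)$ be the least $m\ge m_0$ with $\tau(x)\ge0.8\tau_m$, and put $m(x):=\infty$ outside $\Omega$. Near $x$, we have $\theta_j=1$ for each $j<m(x)$ and $\theta_j=0$ for all $j>m(x)$. Put $m:=\min\{m(x),M\}$, and let $\theta:=\theta_m$ if $m<M$ and $\theta:=0$ otherwise. Then, near $x$,
$$\Phi^M=\hat\varphi_m+\theta(\hat\varphi_{m+1}-\hat\varphi_m),\qquad U^M=\sum_{i=1}^m\frac{u_i}{i(i+1)}+\frac{u_m+\theta(u_{m+1}-u_m)}{m+1}.\tag{4.10}$$
Moreover, $\tau(x)\le C'\tau_m$. Indeed, $\tau(x)\le2\tau_m$ if $m>m_0$, and $\tau\le1/2$ everywhere.

By (4.6), $\Phi^M$ converges uniformly to a continuous function $\Phi$. This function is smooth on $\Omega$ and equals $\varphi$ outside $\Omega$.

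**Lemma 4.8 (The glued function has the same landscape).** If $m_0$ is large, then $\nabla\Phi\ne0$ on $\Omega$, and $\Phi=\varphi\circ S$ for a homeomorphism $S$ with $|S(x)-x|\le\sqrt{\tau(x)}$.

*Proof.* Let $x\in\Omega$, $m=m(x)$ and $k=k(m)$. Since $\tau\ge0.8m^A\varepsilon_m$, a large $m_0$ ensures
$$|\Phi-\varphi|\le Cm\varepsilon_m\le\tau/10,\qquad\varepsilon_k\le c\tau.$$
Put $\sigma_*:=\min\{\sigma(\varepsilon_m),\sigma(\varepsilon_{m+1})\}>0$. Integrating the last inequality of Lemma 4.6 gives $\sigma(\varepsilon_k)\le(4m^6)^K\sigma_*$. By the second inequality of that lemma,
$$|\langle\nabla\theta_m,d\rangle|\,|\hat\varphi_{m+1}-\hat\varphi_m|\le C\,\frac{\sigma(\varepsilon_k)}{\tau_m}\,m\varepsilon_m\le Cm^{-7}\sigma_*\le\sigma_*/2 .$$
Thus (4.10) gives $\langle\nabla\Phi,d\rangle\le-\sigma_*/2<0$.

Since $d$ is continuous, there is a smooth field $Z$ on $\Omega$ with $|Z-d|\le\tau/100$ and $\langle\nabla\Phi,Z\rangle<0$. In particular, $|Z|\le2\sqrt\tau$. At almost every time on an integral curve,
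$$\dot\varphi=\langle\xi-\eta,Z\rangle,\qquad\dot\tau=\langle\xi+\eta-2w,Z\rangle,$$
where $\xi,\eta,w$ are any subgradients of $g,h,f$ at the current point $x$. Each of them is within distance $1$ of $2x$. By Lemma 4.4, the number $b:=\langle\eta-\xi,d\rangle$ satisfies
$$b\ge\tau,\qquad-\dot\varphi\ge0.98b,\qquad|\dot\tau|\le1.04b.$$
Hence (4.1) holds, and Lemma 4.2 applies. ∎

**Lemma 4.9 (Uniform smoothness in dual coordinates).** If $m_0$ is large, then $\nabla^2U^M\succeq I/4$ for every $M\ge m_0$. The functions
$$F^M:=\Phi^M\circ(\nabla U^M)^{-1}$$
satisfy, at $s=\nabla U^M(x)$ and with $m=\min\{m(x),M\}$,
$$|\nabla F^M(s)|\le C'm^{A+1}2^{-m/2},\qquad|\nabla^2F^M(s)|\le C'm^{A+5}.\tag{4.11}$$

*Proof.* Put $Q:=\nabla^2U^M(x)$ and $k:=k(m)$. Differentiate (4.10) twice in a direction $v$. By (4.6), (4.7) and (4.9), the terms containing derivatives of $\theta$ are bounded in absolute value by
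$$C\varepsilon_m\|v\|_k\|v\|_m+Cm\varepsilon_m\|v\|_k^2\le Cm^{-3}(H_k+H_m)[v,v].$$
Here we used $\varepsilon_m/\varepsilon_k\le m^{-6}$.

The remaining terms are nonnegative. They include $H_k$ and $H_m$, each with weight at least $1/(2m^2)$. For large $m_0$, the error is therefore absorbed:
$$Q\succeq\frac12\sum_{i=1}^m\frac{H_i}{i(i+1)}.$$
In particular, $Q\succeq I/4$, so $\nabla U^M$ is a diffeomorphism of $\mathbb R^n$. For the norm $\|v\|_*^2:=Q[v,v]/\varepsilon_m$, we also get
$$\|v\|_i\le2m\sqrt{\varepsilon_m/\varepsilon_i}\,\|v\|_*\le2m\|v\|_*\qquad(i\le m).$$
Together with (4.6), this gives $\|\nabla^3u_i\|_*\le Cm^3\varepsilon_m$ for $i\le m$. Leibniz's rule, (4.6)–(4.10) and $\tau\le C'\tau_m$ now yield
$$\|\nabla\Phi^M\|_*\le C'm^{A+1}\varepsilon_m,\qquad\|\nabla^2\Phi^M\|_*\le Cm^3\varepsilon_m,\qquad\|\nabla^3U^M\|_*\le Cm^4\varepsilon_m .$$

The vector $a:=\nabla F^M(s)=Q^{-1}\nabla\Phi^M(x)$ thus satisfies $\|a\|_*\le C'm^{A+1}$. Since $|a|\le2\sqrt{\varepsilon_m}\|a\|_*$, the first bound in (4.11) follows.

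For a Euclidean unit vector $e$, put $v:=Q^{-1}e$, so that $\|v\|_*^2\le4/\varepsilon_m$. Differentiating $\Phi^M=F^M\circ\nabla U^M$ twice gives
$$\nabla^2F^M[e,e]=\nabla^2\Phi^M[v,v]-\nabla^3U^M[a,v,v].$$
This proves the second bound. ∎

### 4.5 Proof of the Main Theorem

*Proof of Theorem 4.1.* Apply Lemma 4.3, and carry out Sections 4.2–4.4 for the pair $(\tilde g,\tilde h)$. Fix $m_0=m_0(n)$, so that all constants depend only on $n$. Put $N:=A+5$.

*Step 1: a uniform modulus.* By (4.11), the gradients $\nabla F^M$ are uniformly bounded, and
$$|\nabla^2F^M|\le C\log^N\big(2+1/|\nabla F^M|\big)$$
wherever $\nabla F^M\ne0$. Let $r:=|s-s'|$ and $\Delta:=|\nabla F^M(s)-\nabla F^M(s')|>0$. The image of $[s,s']$ under $\nabla F^M$ has length at least $\Delta/2$ outside the ball of radius $\Delta/4$ about the origin. Hence $\Delta\le Cr\log^N(2+4/\Delta)$. Distinguishing the cases $\Delta\le4r$ and $\Delta>4r$ gives $\Delta\le\omega(r)$.

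*Step 2: convergence of the coordinates.* Let $M'>M$. If $m(x)<M$, then $U^{M'}=U^M$ near $x$. Otherwise put $m:=\min\{m(x),M'\}\ge M$. By (4.10), the difference $\nabla U^{M'}-\nabla U^M$ at $x$ is a nonnegative combination of the vectors $\nabla u_i-\nabla u_M$, $i\ge M$, with total weight $1/M$, plus the term
$$\frac{(u_{m+1}-u_m)\nabla\theta}{m+1}.$$
Lemma 4.5(b) gives $|\nabla u_i(x)-7x|\le C$. By (4.6) and (4.9), $|u_{m+1}-u_m|\,|\nabla\theta|\le C$. Therefore
$$|\nabla U^{M'}-\nabla U^M|\le C/M,\qquad|\nabla U^M(x)-7x|\le C.$$

Thus $\nabla U^M$ converges uniformly to a continuous map $T$. This map is strongly monotone with constant $1/4$, so it is a homeomorphism of $\mathbb R^n$. The inverses $(\nabla U^M)^{-1}$ are $4$-Lipschitz and converge uniformly to $T^{-1}$. Near each point of $\Omega$ the sequence $U^M$ is eventually constant, so $T$ is a local diffeomorphism there.

*Step 3: the limit function.* The functions $F^M$ converge locally uniformly to $F:=\Phi\circ T^{-1}$. By Step 1 and the Arzelà–Ascoli theorem, their gradients converge locally uniformly too, and $F$ satisfies (a). By Lemmas 4.3 and 4.8,
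$$F=\varphi\circ X,\qquad X:=S_0\circ S\circ T^{-1}.$$

On $T(\Omega)$, the function $F$ is smooth, and its gradient is nonzero by Lemma 4.8. If $x\notin\Omega$, then (4.11) holds with $m=M$, and letting $M\to\infty$ gives $\nabla F(T(x))=0$. Finally, $S$ fixes $\mathbb R^n\setminus\Omega=\operatorname{Stat}(\tilde g,\tilde h)$, and $S_0$ maps this set onto $\operatorname{Crit}(\varphi)$. This proves (b).

*Step 4: closeness to the identity.* Suppose that $g$ and $h$ are $G$-Lipschitz. Apply the construction to $\varphi(\lambda\,\cdot)/(10G\lambda)$, whose components are $1/10$-Lipschitz. The resulting homeomorphism $X'$ satisfies $|X'(7s)-s|\le C$. Taking $\lambda:=\delta/C$ and $X(s):=\lambda X'(7s/\lambda)$ proves (c). ∎

Table 1 compares the two constructions.

**Table 1.** Two smooth models of the form $\varphi\circ X$.

| | HOME-DC | Theorem 4.1 |
|---|---|---|
| The map $X$ | proper surjection with connected fibers | homeomorphism |
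| Critical points | map onto $\operatorname{Stat}(g,h)$ | in bijection with $\operatorname{Crit}(\varphi)$ |
| Local minimizers and maximizers | may be spurious | in bijection with those of $\varphi$ |
| Sublevel sets | same connected components | homeomorphic, by one map for all levels |
| Modulus of the gradient | $r/\gamma$ for $p=2$ | $Cr\log^N(2+1/r)$ |

### 4.6 Limits of Exact Smoothing

The following examples are instances of the one-dimensional obstructions studied in [3,10].

**Example 4.10 (Lipschitz continuity is not enough).** Let $B\subset\mathbb R$ be a measurable set such that both $B$ and its complement meet every interval in positive measure. Then $\varphi(x):=\int_0^x(2\cdot\mathbf 1_B-1)$ is Lipschitz and monotone on no interval. For any homeomorphism $X$, the function $\varphi\circ X$ is also monotone on no interval, so it is not $\mathcal C^1$.

**Example 4.11 (The class $\mathcal C^{2,\nu}$ cannot be reached).** Let $\ell_j:=1/(j\log^2j)$ for $j\ge2$. On consecutive intervals of lengths $\ell_j$, place rescaled copies of a fixed smooth bump with heights $\ell_j^2$, and put $\varphi:=0$ elsewhere. Then $\varphi\in\mathcal C^{1,1}$, so $\varphi$ is DC.

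Suppose that $F=\varphi\circ X$ is locally $\mathcal C^{2,\nu}$ for a homeomorphism $X$ and some $\nu>0$. On the preimage $I_j$ of the $j$-th interval, $F'$ has at least two zeros, so $F''$ has one. Hence $\ell_j^2=O(|I_j|^{2+\nu})$, which forces $\sum_j|I_j|=\infty$. This is impossible, because the intervals $I_j$ have disjoint interiors and lie in a compact set.

## 5 Conclusion

HOME-DC reparametrizes the DC objective, and its order and parameter matter only up to a homeomorphism. The improved solutions observed in the experiments of [8] therefore cannot be attributed to the removal of basins or barriers. The spurious critical points and minimizers of the envelope are avoidable: every DC function is topologically equivalent to a function with an almost Lipschitz gradient, whose critical points correspond exactly to the Clarke-critical ones.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 4.1 can be removed, although Theorem 3.1(b) gives a topologically equivalent $\mathcal C^{1,1}$ function whenever $g$ and $h$ have no common point of nondifferentiability. Also, the constants in Theorem 4.1 depend on the dimension, and we have not shown that its smooth model can be evaluated efficiently.
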